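# Optimal Trade-off between Rounds and Samples of Multitask Representation Learning in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A shared representation can reduce the sample cost of multitask reinforcement learning (RL), but the algorithms known to obtain this gain in low-rank Markov decision processes (MDPs) coordinate all tasks at every iteration. We determine how much coordination is needed. Suppose that $T$ tasks share a representation from a class $\Phi$ and have individual embeddings from a class $\Psi$. Each task explores adaptively on its own, and the data are pooled only $R$ times. When the horizon is at least $2\log_2T+3$, the minimax total number of episodes for reward-free learning to average accuracy $\epsilon$ is

$$\frac{T^{1/R}\log|\Phi|}{\epsilon}+\frac{\log|\Phi|+T\log|\Psi|}{\epsilon^2},$$

up to logarithmic factors and a polynomial in the rank, the horizon and the number of actions. The lower bound on the first term holds at rank three, with two actions and known rewards. The matching algorithm requires no reachability assumption. At constant accuracy, individual exploration can therefore lose the whole multitask gain, one intermediate pooling recovers a factor $\sqrt T$, and $\log_2T$ rounds recover all of it, however long the horizon is.

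## 1 Introduction

Multitask representation learning aims to pay for a common representation once instead of once per task. For low-rank MDPs, Cheng et al. (2022) proposed REFUEL, which learns $T$ tasks without rewards and couples them tightly. Each time every task has played one episode per step of the horizon, REFUEL refits a joint model and solves a joint planning problem. Its guarantee allows order $1/\epsilon^2$ such iterations. The concurrent algorithm of Agarwal et al. (2022) lies at the other extreme: it explores each task separately and pools data only for the final estimate.

Cheng et al. attribute their smaller sample size in part to joint exploration. That conclusion rests on a comparison of two upper bounds. Since every joint step forces separate simulators, robots or sites to stop and exchange data, we ask two questions:

- First, is joint exploration necessary, or could a better algorithm explore the tasks individually?
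- Second, how far can the number of joint steps be reduced, and at what cost in samples?

**Main contributions:** We answer both questions by finding the minimax sample complexity for every number $R$ of rounds.

- We construct rank-three tasks on which every $R$-round algorithm needs $\widetilde\Omega(T^{1/R}\log|\Phi|/\epsilon)$ episodes. Agents may be fully adaptive within a round and may divide the budget in any way (Theorem 4.1).
- We give an algorithm, RELAY, that attains the exponent $1/R$ for all low-rank MDPs (Theorem 5.1). It needs $O(\log T)$ rounds to match unrestricted coordination, independently of the horizon, rank and accuracy.
- We show that the cost of limited coordination scales as $1/\epsilon$, while the cost of estimation scales as $1/\epsilon^2$. When the representation dominates the cost and $\epsilon=T^{-\alpha}$, exactly $\lceil1/\alpha\rceil$ rounds are needed for the optimal rate (Corollary 5.2).

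**Notations:** We write $[n]=\{1,\dots,n\}$, $\|x\|_\Sigma^2=x^\top\Sigma x$, $\mathrm{TV}(P,Q)=\frac12\sum_s|P(s)-Q(s)|$ and $\mathrm{hel}^2(P,Q)=\sum_s(\sqrt{P(s)}-\sqrt{Q(s)})^2$. Thus $\mathrm{TV}\le\mathrm{hel}\le\sqrt2$. The numbers $L_\Phi,L_\Psi\ge1$ are upper bounds on $\log|\Phi|,\log|\Psi|$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide logarithmic factors, but never a factor $L_\Phi$ or $L_\Psi$.

## 2 Related work

**Multitask and low-rank RL:** Huang et al. (2023) extended the gain from joint learning to non-Markovian processes, again with joint planning in every iteration. Single-task lower bounds for low-rank MDPs appear in Cheng et al. (2023) and arXiv:2612.28975. None of these works bounds the number of rounds from below.

**RL with limited interaction:** Barnea et al. (2026) showed that learning a tabular MDP with $K$ actions and horizon $H$ in $R$ phases requires $\Omega(K^{H/R}/R)$ agents, each executing one assigned policy per phase. Min et al. (2023) and Liang et al. (2026) studied communication in linear MDPs with known features. Salgia and Chi (2024) proved a trade-off for federated Q-learning. In our problem the tasks differ, the features are unknown, and each agent can solve its task alone in one round. Communication serves only to avoid paying repeatedly for the representation.

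**Comparison to collaborative learning:** Trade-offs of a similar form are known elsewhere. Tao et al. (2019) obtained a speedup of $m^{1-1/R}$ for best-arm identification with $m$ agents. For realizable learning of $m$ distributions in $R$ rounds, Haghtalab et al. (2025) placed the sample overhead between about $m^{1/R}$ and $m^{2/R}$. Their lower bound, like ours, uses linear functions over a finite field with geometrically spaced difficulties. It concerns the worst distribution, whereas ours holds for the average task. Our hardness comes from exploration: an agent must learn one part of the representation before it can reach data about the next.

**Techniques we borrow:** The hard instance combines combination locks with the limited independence of random polynomials (Joffe, 1974). Our exploration routine adapts the zero-reward form of OLIVE (Jiang et al., 2017; Chen et al., 2022). Its analysis uses barycentric spanners (Awerbuch and Kleinberg, 2008), coverability (Xie et al., 2023) and truncated MDPs (e.g., Mhammedi et al., 2023). Our pooling step is a progressive mixture (Yang and Barron, 1999), used for learning to learn in the spirit of Baxter (1997). The new ingredients are the nested locks and a way of passing exploration from one round to the next without amplifying its error.

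## 3 Problem formulation

### 3.1 Episodic MDP

The state space $\mathcal S$ is countable, and no bound depends on its size. The action set is $[K]$. An episode starts at a fixed state $s_1$ and has $H$ transitions. Policies may be randomized and depend on the history. We write $\mathbb P^\pi_P$ for the trajectory law of $\pi$ under the kernels $P=(P_h)_{h\in[H]}$, and $(P_hf)(s,a)=\sum_{s'}P_h(s'|s,a)f(s')$. The total reward of a trajectory lies in $[0,1]$.

**Assumption 3.1** (Shared low-rank structure). The agents know finite classes $\Phi$ of maps $\mathcal S\times[K]\to\mathbb R^d$ and $\Psi$ of maps $\mathcal S\to\mathbb R^d$. Every pair in $\Phi\times\Psi$ defines a transition kernel $\langle\phi(s,a),\mu(s')\rangle$. Moreover, $\|\phi(s,a)\|_2\le1$ and $\|\sum_sf(s)\mu(s)\|_2\le\sqrt d$ for all $f:\mathcal S\to[0,1]$. There are $T\ge2$ tasks, with kernels

$$P^t_h(s'|s,a)=\langle\phi^*_h(s,a),\mu^t_h(s')\rangle,\qquad \phi_h^*\in\Phi,\quad\mu_h^t\in\Psi.$$

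This is the upstream setting of Cheng et al. (2022). A *model* is an element of $\Phi^H\times\Psi^H$, identified with its kernels.

### 3.2 Reward-free multitask RL in $R$ rounds

Each task has its own agent. At the start of a round, all data from earlier rounds are public. During the round, an agent plays any number of episodes in its task. Its actions and its stopping rule may depend on the public data, on shared randomness, and on its own new observations. After round $R$, the pooled data determine estimates $\widehat P^t$. The cost is the total number of episodes over all tasks.

Individual exploration followed by a joint fit is the case $R=1$. Each iteration of REFUEL is one round.

We measure accuracy by the pseudometric

$$\mathrm{err}(\widehat P,P)=\sup_\pi\mathrm{TV}(\mathbb P^\pi_{\widehat P},\mathbb P^\pi_P),$$

and call the estimates *$\epsilon$-accurate* if $\frac1T\sum_t\mathrm{err}(\widehat P^t,P^t)\le\epsilon$. This implies both guarantees in Theorem 4.1 of Cheng et al. (2022) with accuracy $2\epsilon$. Indeed, the expected one-step total variation error under any policy is at most $2\,\mathrm{err}$, and planning in $\widehat P$ loses at most $2\,\mathrm{err}$ for any reward. Conversely, their model guarantee implies ours with accuracy $H\epsilon$.

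Let $\mathsf N_R$ be the least cost at which, for all classes with the given $d,H,K,L_\Phi,L_\Psi$, some $R$-round algorithm is $\epsilon$-accurate with probability at least $0.9$ on every instance.

## 4 Lower bounds for multitask RL

### 4.1 Hard instance design

Fix an integer $\Lambda\ge1$, and suppose $R\le\log_2T$ and $H\ge2\log_2T+3$. Set

$$B=\lfloor T^{1/R}\rfloor\ge2,\qquad D=\lceil\log_2B\rceil,\qquad\kappa=8\epsilon.$$

Let $q\in[10D\Lambda,20D\Lambda)$ be a power of two, and let $\chi:\mathbb F_q\to\mathbb F_2$ be a nonzero $\mathbb F_2$-linear map.

**Nested groups of tasks:** Number the tasks $0,\dots,T-1$. Put $g_j=B^j$ for $0\le j<R$ and $g_R=T$. The *level-$j$ groups* are the residue classes of tasks modulo $g_j$. Each level refines the previous one, and a level-$j$ group has at most $2T/g_j$ members. The *key length* at level $j$ is $\ell_j=\lceil\Lambda/g_j\rceil$.

**Blocks of locks:** At step 1, an episode becomes *live* with probability $\kappa$ and otherwise falls into an absorbing state $\bot$. A live episode then meets blocks $0,\dots,R$ in order, with one lock per step. Blocks $0,\dots,R-1$ have $D$ locks each, and block $R$ has one.

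For each step $h$ of block $j$, each level-$j$ group $v$ has a *key* $f_{h,v}$. The keys are independent uniformly random polynomials over $\mathbb F_q$, and $f_{h,v}$ has degree less than $\ell_j$. At step $h$, a task in group $v$ observes $(v,x)$ with a fresh uniform $x\in\mathbb F_q$. Action $a$ opens the lock if $a\equiv\chi(f_{h,v}(x))\pmod 2$, and otherwise leads to $\bot$.

Opening the last lock leads to a state $\top$ at step $RD+3\le H$. This state pays reward 1 and then moves to $\bot$. There are no other rewards, so the optimal value is $\kappa$.

**Low-rank structure:** Let $e_0,e_1,e_2$ be the standard basis of $\mathbb R^3$. Set $\phi_h(s_1,a)=\kappa e_0+(1-\kappa)e_2$ and $\phi_h(\bot,a)=\phi_h(\top,a)=e_2$. At a lock, set

$$\phi_h((v,x),a)=e_b,\qquad b=a+\chi\big(f_{h,v}(x)-f_{h,v}(0)\big)\bmod2.$$

Keys not defined above are taken to be zero. Coordinate $z$ of $\mu_h^t$ is the law of the next state after success. Here $z=\chi(f_{h,v}(0))$ at a lock of the group $v$ of task $t$, and $z=0$ at step 1. The other two coordinates are point masses at $\bot$. After the last lock, any of these embeddings may be used.

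Let $\Phi$ and $\Psi$ contain all embeddings of these forms. Each $\phi(s,a)$ is a probability vector and each coordinate of $\mu$ is a distribution, so Assumption 3.1 holds. At level $j$, the map $\phi_h$ depends on $g_j(\ell_j-1)\le\Lambda$ coefficients. Hence $|\Phi|\le(R+1)q^\Lambda$ and $|\Psi|\le2T+2$.

### 4.2 Theoretical results on sample complexity

**Theorem 4.1.** Let $K\ge2$, $1\le R\le\log_2T$, $H\ge2\log_2T+3$ and $\epsilon\le1/16$. The classes above have $d=3$, $\log|\Phi|\le(\Lambda+1)\log(20H\Lambda)$ and $|\Psi|\le2T+2$. Suppose that an $R$-round algorithm knows the reward, outputs one policy per task, and uses at most

$$\frac{T^{1/R}\Lambda}{2000\,R\,\epsilon}$$

episodes. Then on some instance, with probability at least $1/5$, the average suboptimality of its policies exceeds $2\epsilon$. In particular, no algorithm of this cost is $\epsilon$-accurate with probability $0.9$.

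The construction leaves two ways to advance past block $j$. A task can learn the keys by itself, which costs about $\ell_j$ live episodes. Doing this in all the groups of the next level costs $B\Lambda$. Alternatively, the tasks can guess, which succeeds with probability about $1/B$. Collecting enough data on the next block in this way also costs $B\Lambda$. With a smaller budget, most tasks advance by only one block per round. Appendix A gives the proof.

The $1/\epsilon^2$ terms follow from a standard argument, given in Appendix B.

**Proposition 4.2.** Let $d=3$, $H\ge2$, $\epsilon\le1/16$ and $k\ge1$. With any number of rounds, $\epsilon$-accuracy with probability $0.9$ requires more than $k/(3200\epsilon^2)$ episodes for some classes with $|\Phi|=2^k$ and $|\Psi|=2$. It requires more than $kT/(3200\epsilon^2)$ episodes for some classes with $|\Phi|=1$ and $|\Psi|=2^k$.

## 5 Reward-free multitask RL in few rounds

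### 5.1 Algorithm design

In round $j$, RELAY explores about $T^{j/R}$ random tasks individually. Their data produce a *ranking* $M_1,M_2,\dots$ of all models. A new task typically finds a model that describes it well at a rank whose logarithm is of order $H(L_\Phi/T^{j/R}+L_\Psi)$. The next round can therefore afford $T^{1/R}$ times as many tasks.

The difficulty is that a highly ranked model is accurate only where the earlier agents explored. Treating the remainder as misspecification would multiply the error by a polynomial in every round. We instead let the agent consider each model together with each region on which it might be trusted.

**Parameters:** Let $\xi=(c_0\epsilon/(dHR))^8$ for a small absolute constant $c_0$. Let $J=O(dH\log(dH/\xi))$ be the least positive integer with $J>1+dH\log_2(1+4H^2J/\xi^2)$. Put $A=H\sqrt J$ and $C=32dHRA$.

Fix a $\xi/(2\sqrt d)$-net, containing $0$, of the ball of radius $CJ+2d$ in $\mathbb R^d$. Let $\mathcal G$ consist of the sets $\{s:\langle w,\mu(s)\rangle\ge0\}$ with $w$ in the net and $\mu\in\Psi$. Then $\mathcal S\in\mathcal G$, and

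$$\iota:=\log(4JH^2|\mathcal G|^{H+1}/\xi)=\widetilde O(H(L_\Psi+d)).$$

Finally, set $m_j=\lceil T^{j/R}\rceil$, $\gamma_j=H(L_\Phi/m_j+L_\Psi)$ and

$$n_j=\left\lceil\frac{2112R^2H^3A^2CK(2\gamma_{j-1}+2+\iota)}{\epsilon}\right\rceil,\qquad n_*=\left\lceil\frac{16HCK\gamma_R}{\epsilon^2}\right\rceil.$$

**Data collection:** A *sweep* of a policy $\sigma$ consists of $H$ episodes. The $h$-th follows $\sigma$ for $h-1$ steps, takes a uniform action, and records $(s_h,a_h,s_{h+1})$. A *design* is a nonempty list of at most $J$ policies. A sweep of a design is one sweep of each of its policies.

**Testing claims:** A *claim* is a tuple $c=(i,G,k,Z)$ with a rank $i$, regions $G\in\mathcal G^H$, a step $k\in[H]$, and a set $Z$ whose complement is in $\mathcal G$. It asserts that $Z$ can be reached at step $k$ without leaving $G$ earlier, with the probability predicted by $M_i$. Define $V_{k+1}=0$, $V_k=\mathbf 1_Z$ and

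$$V_h(s)=\mathbf 1_{G_h}(s)\max_a(M_{i,h}V_{h+1})(s,a)\qquad(h<k).$$

Let $\pi^c$ be a deterministic greedy policy, and let $v_c=V_1(s_1)$.

Given $n$ sweeps of $\sigma$ and a step $h\le k$, let $\hat x$ be the empirical mean of $V_h(s_h)$. Let $\hat y$ be the empirical mean of $K\mathbf 1\{s_h\in G_h,\,a_h=\pi^c_h(s_h)\}V_{h+1}(s_{h+1})$. With $\omega_i^2=K(2\log i+\iota)/n$, define for the current design $\Pi$

$$U_c=\max_{\sigma\in\Pi,\,h\le k}\big(\sqrt{\hat x}+\sqrt{\hat y}+2\omega_i\big)\big(|\sqrt{\hat x}-\sqrt{\hat y}|+2\omega_i\big).$$

> **Algorithm 1: COVER**(ranking, $n$), run by one agent
>
> 1. Let $\Pi$ contain one arbitrary policy, and collect $n$ sweeps of it.
> 2. While $|\Pi|<J$ and some claim satisfies $v_c>AU_c+\xi$, append $\pi^c$ to $\Pi$ and collect $n$ sweeps of $\pi^c$.
> 3. Return $\Pi$.

**Pooling into a ranking:** Given datasets $\mathcal D_1,\dots,\mathcal D_m$, define for $\phi\in\Phi^H$

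$$W_l(\phi)=\frac1{|\Psi|^H}\sum_{\mu\in\Psi^H}\ \prod_{(h,s,a,s')\in\mathcal D_l}\sqrt{\langle\phi_h(s,a),\mu_h(s')\rangle}.$$

Let $Q_l$ be the distribution on $\Phi^H$ proportional to $W_1\cdots W_l$, with $Q_0$ uniform. Put $\bar Q=\frac1m\sum_{l=0}^{m-1}Q_l$. Draw models independently from $\bar Q\times\mathrm{Unif}(\Psi^H)$, and rank them in order of first appearance. Every model appears almost surely.

> **Algorithm 2: RELAY**
>
> 1. Start with an arbitrary ranking.
> 2. In each round $j<R$, draw $m_j$ tasks uniformly with replacement. For each draw, independently run COVER with $n=n_j$ and collect $n_j$ fresh sweeps of the returned design. Pool these fresh datasets into a new ranking.
> 3. In round $R$, every task runs COVER with $n=n_R$ and collects $n_*$ fresh sweeps of its design.
> 4. Output the maximum likelihood estimate of $(\phi,\mu^1,\dots,\mu^T)$ on the fresh sweeps of round $R$.

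### 5.2 Theoretical results on sample complexity

**Theorem 5.1.** Under Assumption 3.1, for all $R\ge1$ and $\epsilon,\delta\in(0,1)$, there is an algorithm with at most $R$ rounds that is $\epsilon$-accurate with probability at least $1-\delta$. It uses

$$\widetilde O\left(d^{7/2}H^{23/2}K\,\frac{T^{1/R}L_\Phi+T(L_\Psi+d)}{\epsilon}+d^{5/2}H^{13/2}K\,\frac{L_\Phi+TL_\Psi}{\epsilon^2}\right)$$

episodes. The algorithm runs $O(\log(2/\delta))$ parallel copies of RELAY and selects one of their outputs.

The proof, in Appendix C, has three steps. **Step 1** assigns to each design a covered region and a probability of escaping from it. **Step 2** shows that COVER inherits the coverage of any design on which a highly ranked model is accurate, losing a factor of only $1+1/R$ in that probability. **Step 3** shows that pooling supplies such a model for a new task.

**Corollary 5.2.** Let $d\ge3$, $K\ge2$, $H\ge2\log_2T+3$, $\epsilon\le1/16$ and $L_\Phi,L_\Psi\ge c_1\log(TH)$ for a large absolute constant $c_1$. For every $R\ge1$, up to logarithmic factors and a factor $K\cdot\mathrm{poly}(d,H)$,

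$$\mathsf N_R\asymp\frac{T^{1/R}L_\Phi}{\epsilon}+\frac{L_\Phi+TL_\Psi}{\epsilon^2}.$$

*Proof.* Theorem 5.1 gives the upper bound. Proposition 4.2 gives the second term of the lower bound, which dominates when $R>\log_2T$. Otherwise, apply Theorem 4.1 with $\Lambda+1=\lfloor L_\Phi/\log(20HL_\Phi)\rfloor$. Zero padding handles $d>3$. ∎

To interpret the result, take $d,K$ constant, $H=O(\log T)$ and $TL_\Psi\le L_\Phi\le\mathrm{poly}(T)$, within the range of the corollary.

- At constant accuracy, $\mathsf N_R=\widetilde\Theta(T^{1/R}L_\Phi)$. One round is no better than solving the $T$ tasks separately, so joint exploration is indeed necessary.
- At accuracy $\epsilon=T^{-\alpha}$ with $\alpha>0$ fixed, $\mathsf N_R=\widetilde\Theta(T^{\max\{0,\,1/R-\alpha\}}L_\Phi/\epsilon^2)$. The optimal rate is reached at exactly $\lceil1/\alpha\rceil$ rounds. For $\epsilon\le1/T$, individual exploration is already optimal.

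## 6 Conclusion

We determined how far the coordination in reward-free multitask RL can be reduced. With $R$ rounds, the exploration cost of the representation is multiplied by $T^{1/R}$, and its estimation cost is unchanged. The result is tight in $T$, $\epsilon$, $\log|\Phi|$ and $\log|\Psi|$ up to logarithms.

It is not tight in $d$, $H$ or $K$, and our dependence on $H$ is worse than that of REFUEL. RELAY also enumerates the model class, so it is not computationally efficient. Finally, it gives a few early tasks large budgets, so it saves total samples rather than parallel running time.

# Supplementary Materials

## A Proof of Theorem 4.1

**Proof Overview:** Step 1 shows that an agent with few observations of a block can only guess. Step 2 shows that most tasks advance by at most one block per round. We then bound the value of the output policies.

We average over the random keys, so the algorithm may be assumed deterministic. Let $N$ be its budget. We also give the agents extra information: after acting in state $(v,x)$ at step $h$, an agent is told $f_{h,v}(x)$. An agent's *view* consists of all completed rounds and its own observations so far in the current round.

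### A.1 Step 1: Few observations leave only guessing

**Lemma A.1.** Suppose an agent arrives at a lock $(h,v)$ of block $j$, and its view before seeing $x$ contains fewer than $\ell_j$ visits to this lock. Given that view, it opens the lock with probability at most $\frac12(1+\frac1{10D})$.

*Proof.* Every action in a view is determined by earlier parts of the same view. Whether a lock opens is determined by the action and the revealed value. Thus the likelihood of a view is a factor independent of the keys, times the indicator that the keys agree with the revealed values. The posterior is therefore uniform over consistent keys.

By polynomial interpolation, $f_{h,v}(x)$ is conditionally uniform at any point $x$ not yet revealed, and then so is $\chi(f_{h,v}(x))$. The new point repeats an earlier one with probability at most $\ell_j/q\le1/(10D)$. ∎

Call an episode of task $t$ *$j$-blind* if, at its start, the view contains fewer than $\ell_j$ episodes from the level-$j$ group of $t$ that reached block $j$. For $j<R$, Lemma A.1 shows that such an episode reaches block $j+1$ with conditional probability at most $\kappa\,2^{-D}e^{1/10}\le2\kappa/B$.

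Let $X_j$ count the $j$-blind episodes that reach block $j+1$, and let $Y_j$ count the live episodes of round $j$. Summing over episodes gives

$$\mathbb EX_j\le2\kappa N/B,\qquad\sum_{j=1}^R\mathbb EY_j\le\kappa N.\tag{1}$$

### A.2 Step 2: One block per round

For $0\le j<R$, call a level-$(j+1)$ group *bad* if either of the following holds:

- (a) One of its tasks has more than $\ell_j/2$ live episodes in round $j+1$.
- (b) Its tasks together have at least $\ell_{j+1}/2$ episodes that are $j$-blind and reach block $j+1$.

A task is *safe* if it belongs to no bad group.

**Lemma A.2.** If $t$ is safe and $0\le j\le R$, then during rounds $1,\dots,j$, fewer than $\ell_j/2$ episodes from its level-$j$ group reach block $j$.

*Proof.* The case $j=0$ is trivial. Assume the statement for $j$, and let $w\subseteq v$ be the groups of $t$ at levels $j+1$ and $j$. Consider any episode of a task in $w$ during rounds $1,\dots,j+1$.

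Its view contains fewer than $\ell_j/2$ episodes of $v$ from rounds $1,\dots,j$ that reached block $j$. From round $j+1$, it contains only the agent's own episodes. At most $\ell_j/2$ of these are live, because (a) fails for $w$. Hence the episode is $j$-blind. Because (b) fails for $w$, fewer than $\ell_{j+1}/2$ such episodes reach block $j+1$. ∎

There are at most $2Y_{j+1}/\ell_j+2X_j/\ell_{j+1}$ bad groups at level $j+1$. Each contains at most a fraction $2/g_{j+1}$ of the tasks. We have $g_{j+1}\ell_j\ge B\Lambda$ and $g_{j+1}\ell_{j+1}\ge\Lambda$. By (1), the expected fraction of unsafe tasks is at most

$$\frac{4\kappa N}{B\Lambda}+\frac{8R\kappa N}{B\Lambda}\le\frac{96R\epsilon N}{B\Lambda}\le\frac1{10},$$

where the last step uses the assumed budget and $T^{1/R}\le2B$.

### A.3 Suboptimality gap

Let $E_t$ be the event that fewer than $\ell_R$ episodes of task $t$ reached its last lock. This event is determined by the final transcript, and by Lemma A.2 it holds whenever $t$ is safe.

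Evaluate the output policy for $t$ on one further episode, with the whole transcript as its view. On $E_t$, Lemma A.1 bounds its conditional expected value by $0.55\kappa$. The average gap therefore has expectation at least $0.9\cdot0.45\kappa=0.405\kappa$.

The gap lies in $[0,\kappa]$, so it exceeds $\kappa/4=2\epsilon$ with probability at least $(0.405-0.25)/0.75>1/5$. The same holds for some fixed choice of keys. ∎

## B Proof of Proposition 4.2

We use Assouad's method. In task $t$, whatever the actions, an episode reveals a uniform $x\in[k]$ and a bit $y$ of mean $\frac12+4\epsilon\sigma^t_x$, where $\sigma^t\in\{\pm1\}^k$. It then moves to an absorbing state $\bot$. There are two realizations.

- **Signs in $\Phi$.** All tasks share one vector $\sigma$. Take $s_2=x$ and $\phi(x,a)=(\frac12+4\epsilon\sigma_x,\frac12-4\epsilon\sigma_x,0)$. The step-2 embedding sends the first coordinate to $\top$ and the others to $\bot$, so that $s_3$ encodes $y$. There are $m=k$ unknown signs.
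- **Signs in $\Psi$.** The vectors $\sigma^t$ are independent, and $s_2=(x,y)$ is drawn from the first coordinate of $\mu^t_1$. There are $m=kT$ unknown signs.

In both cases $\phi(s_1,a)=e_0$, all unspecified features equal $e_2$, and all unspecified coordinates of $\mu$ are point masses at $\bot$.

The distance $\mathrm{err}$ between two such tasks is $8\epsilon$ times the fraction of signs on which they differ. Rounding each estimate to the nearest such task at most doubles its error.

Draw the signs uniformly, and let $N_i$ count the episodes that observe sign $i$. Flipping that sign changes one such observation by a Kullback–Leibler divergence of at most $256\epsilon^2$. By the chain rule and Pinsker's inequality, any estimate of it errs with probability at least $\frac12(1-\sqrt{128\epsilon^2\,\mathbb EN_i})$.

If $\sum_iN_i\le m/(3200\epsilon^2)$, Cauchy–Schwarz shows that the fraction of wrong signs, averaged over tasks, has expectation at least $0.4$. With probability at least $1/5$ it exceeds $1/4$. In that case the average error before rounding exceeds $\epsilon$. ∎

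## C Proof of Theorem 5.1

**Proof Overview:** Sections C.1–C.3 carry out the three steps of Section 5.2. Section C.4 combines them and counts episodes.

Fix a task $P$ with embeddings $\phi^*,\mu$. Probabilities $\mathbb P^\pi$ and expectations $\mathbb E^\pi$ refer to this task. Let $p_h^\pi$ be the law of $s_h$. For $h\ge2$,

$$p_h^\pi(s)=\langle u_h^\pi,\mu_{h-1}(s)\rangle,\qquad u_h^\pi=\mathbb E^\pi\phi^*_{h-1}(s_{h-1},a_{h-1}),\qquad\|u_h^\pi\|_2\le1.$$

For a model $M$, write $\delta_h(s,a)=\mathrm{hel}^2(M_h(\cdot|s,a),P_h(\cdot|s,a))$. For a design $\Pi$, put $p_h^\Pi=\sum_{\sigma\in\Pi}p_h^\sigma$ and

$$\Delta_\Pi(M,P)=\frac1K\sum_{h,s,a}p_h^\Pi(s)\,\delta_h(s,a).$$

If $\mathcal D$ consists of $n$ fresh sweeps of $\Pi$, independence and the identity $\sum\sqrt{MP}=1-\frac12\mathrm{hel}^2$ give

$$\mathbb E\prod_{(h,s,a,s')\in\mathcal D}\sqrt{\frac{M_h(s'|s,a)}{P_h(s'|s,a)}}\le e^{-n\Delta_\Pi(M,P)/2}.\tag{2}$$

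For $G\in\mathcal G^H$, define the escape probability and the error of $M$ inside $G$ by

$$\eta(G)=\sup_\pi\mathbb P^\pi(\exists h\le H:s_h\notin G_h),\qquad\theta(M,G)=\sum_{h=1}^H\sqrt{\tau_h},$$

where $\tau_h=\sup_\pi\mathbb E^\pi[\mathbf 1_{G_h}(s_h)\,\delta_h(s_h,a_h)]$.

### C.1 Step 1: The region covered by a design

**Lemma C.1.** For each design $\Pi$ there is $G^\Pi\in\mathcal G^H$ such that, for all models $M$ and steps $h$,

$$\theta(M,G^\Pi)^2\le HCK\Delta_\Pi(M,P)+2H^2\xi,\tag{3}$$

$$p_h^\Pi(\mathcal S\setminus G_h^\Pi)\le\big(2d\,\eta(G^\Pi)+\xi\big)/C.\tag{4}$$

*Proof.* Take $G_1^\Pi=\mathcal S$. Fix $h\ge2$. By Lemma D.3, there are at most $d$ policies $\pi_l$ such that $\nu=2\sum_lp_h^{\pi_l}$ dominates every $p_h^\pi$ pointwise.

We have $Cp_h^\Pi-\nu=\langle w,\mu_{h-1}\rangle$ with $\|w\|_2\le CJ+2d$. Let $w'$ be a nearest net point, and set

$$G_h^\Pi=\{s:\langle w',\mu_{h-1}(s)\rangle\ge0\}.$$

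The function $r=|\langle w-w',\mu_{h-1}\rangle|$ satisfies $\sum_sr(s)\le2\sqrt d\,\|w-w'\|_2\le\xi$, by the normalization of $\Psi$.

On $G_h^\Pi$ we have $\nu\le Cp_h^\Pi+r$. Since $\delta_h\le2$,

$$\tau_h\le\sum_{s\in G_h^\Pi}\nu(s)\max_a\delta_h(s,a)\le C\sum_{s,a}p_h^\Pi(s)\delta_h(s,a)+2\xi.$$

The final bound also holds for $h=1$. Summing over $h$ and applying Cauchy–Schwarz gives (3).

Outside $G_h^\Pi$ we have $Cp_h^\Pi\le\nu+r$, and $\nu(\mathcal S\setminus G_h^\Pi)\le2d\,\eta(G^\Pi)$. This gives (4). ∎

We fix one choice of $G^\Pi$ for each task and design. It is used only in the analysis.

**Lemma C.2.** For every $M$ and $G$, $\mathrm{err}(M,P)\le\eta(G)+\theta(M,G)$.

*Proof.* Fix a policy. Couple the two trajectories by using the same actions and maximally coupled transitions until they first differ. The probability that they first differ after a state outside $G$ is at most $\eta(G)$. The probability that they first differ after a state in $G_h$ at step $h$ is at most $\mathbb E^\pi[\mathbf 1_{G_h}\sqrt{\delta_h}]\le\sqrt{\tau_h}$. ∎

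### C.2 Step 2: Inheriting coverage without amplification

For a claim $c=(i,G,k,Z)$ and $h\le k$, the means of $\hat x$ and $\hat y$ are

$$x_h(\sigma)=\mathbb E^\sigma V_h(s_h),\qquad y_h(\sigma)=\mathbb E^\sigma\big[\mathbf 1_{G_h}(s_h)(P_hV_{h+1})(s_h,\pi_h^c(s_h))\big].$$

Let $\mathcal E$ be the event that, throughout a run of COVER, all estimates for all claims satisfy $|\sqrt{\hat x}-\sqrt x|\le\omega_i$ and $|\sqrt{\hat y}-\sqrt y|\le\omega_i$.

Each policy receives fresh data after it is chosen. For each rank there are at most $2JH^2|\mathcal G|^{H+1}$ estimates. Lemma D.2 and a union bound give $\Pr(\mathcal E^c)\le\sum_i\xi/i^2\le2\xi$.

On $\mathcal E$, with maxima over $\sigma\in\Pi$ and $h\le k$,

$$\max|x-y|\le U_c\le\max\big(\sqrt x+\sqrt y+4\omega_i\big)\big(|\sqrt x-\sqrt y|+4\omega_i\big).\tag{5}$$

**Lemma C.3.** On $\mathcal E$, when COVER stops, every claim satisfies $v_c\le AU_c+\xi$.

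*Proof.* Put $\lambda=\xi^2/(4dH^2)$ and $\Sigma_h=\lambda I+\sum_{\sigma\in\Pi}u_h^\sigma(u_h^\sigma)^\top$ for $h\ge2$. Suppose that $\pi^c$ is about to be appended and that $\|u_h^{\pi^c}\|_{\Sigma_h^{-1}}\le1$ for all $h\ge2$.

The residual $x_h(\sigma)-y_h(\sigma)$ is the mean under $p_h^\sigma$ of a function with values in $[-1,1]$ that does not depend on $\sigma$. For $h\ge2$, it therefore equals $\langle u_h^\sigma,b_h\rangle$ with $\|b_h\|_2\le2\sqrt d$. By (5),

$$|x_h(\pi^c)-y_h(\pi^c)|\le\|b_h\|_{\Sigma_h}\le\sqrt{JU_c^2+4\lambda d}\le\sqrt J\,U_c+\xi/H.$$

For $h=1$, the residual does not depend on the policy and is at most $U_c$.

Now $x_1(\pi^c)=v_c$, $y_h(\pi^c)\le x_{h+1}(\pi^c)$ for $h<k$, and $y_k=0$. Telescoping gives $v_c\le AU_c+\xi$, which contradicts the selection of $c$.

Hence each appended policy at least doubles some $\det\Sigma_h$. These determinants lie between $\lambda^d$ and $(\lambda+J/d)^d$. It follows that $|\Pi|\le1+dH\log_2(1+4H^2J/\xi^2)<J$. So the loop stops because no claim qualifies. ∎

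**Proposition C.4.** Let $\Pi'$ be the output of COVER, and put $\eta'=\eta(G^{\Pi'})$. On $\mathcal E$, simultaneously for all $G\in\mathcal G^H$ and all ranks $i$,

$$\eta'\le\Big(1+\frac1R\Big)\eta(G)+44RH^2A^2(\zeta^2+\xi),\qquad\zeta=\theta(M_i,G)+4\omega_i.$$

*Proof.* Write $\theta=\theta(M_i,G)$. For $k\in[H]$, let $Z_k=\mathcal S\setminus G_k^{\Pi'}$ and

$$\beta_k=\sup_\pi\mathbb P^\pi(s_h\in G_h\text{ for all }h<k,\ s_k\in Z_k).$$

A trajectory that leaves $G^{\Pi'}$ either leaves $G$ or realizes one of these events. Therefore

$$\eta'\le\eta(G)+\sum_k\beta_k.\tag{6}$$

Fix $k$ and consider the claim $c=(i,G,k,Z_k)$.

*The claimed value is not much smaller than $\beta_k$.* For a policy $\pi$, let

$$z_h=\mathbb E^\pi\big[\mathbf 1\{s_{h'}\in G_{h'}\ \forall h'<h\}\,V_h(s_h)\big].$$

For $h<k$, Lemma D.1 lets us replace $P_h$ by $M_{i,h}$ in $z_{h+1}$, changing its square root by at most $\sqrt{\tau_h}$. The result is at most $z_h$, by the definition of $V_h$. Thus $\sqrt{z_{h+1}}\le\sqrt{z_h}+\sqrt{\tau_h}$. Since $z_1=v_c$ and $\sup_\pi z_k=\beta_k$,

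$$\beta_k\le2v_c+2\theta^2.\tag{7}$$

*The residuals before step $k$ are small.* Fix $h<k$. The quantity $x_h(\sigma)$ is $y_h(\sigma)$ with $P_h$ replaced by $M_{i,h}$. Lemma D.1 gives

$$|\sqrt{x_h(\sigma)}-\sqrt{y_h(\sigma)}|\le\sqrt{\tau_h}.$$

Also $y_h(\sigma)\le\sup_\pi x_{h+1}(\pi)$, as we see by following $\sigma$ and then $\pi^c$. Finally, $\sup_\pi x_k(\pi)=\sup_\pi p_k^\pi(Z_k)\le\eta'$. Backward induction shows that both $\sqrt{x_h(\sigma)}$ and $\sqrt{y_h(\sigma)}$ are at most $\sqrt{\eta'}+\theta$. The corresponding term on the right of (5) is thus at most $2\zeta\sqrt{\eta'}+2\zeta^2$.

*The residual at step $k$ is small.* For $\sigma\in\Pi'$, we have $y_k(\sigma)=0$, and (4) gives $x_k(\sigma)\le(2d\eta'+\xi)/C$. The corresponding term in (5) is at most $4d\eta'/C+2\xi+2\zeta^2$.

Together, these bounds give

$$U_c\le2\zeta\sqrt{\eta'}+4d\eta'/C+2\zeta^2+2\xi.$$

Combining this with Lemma C.3, (7) and (6),

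$$\eta'\le\eta(G)+4HA\zeta\sqrt{\eta'}+\frac{8dHA}{C}\eta'+6HA(\zeta^2+\xi).$$

The third term equals $\eta'/(4R)$. The second is at most $\eta'/(4R)+16RH^2A^2\zeta^2$. Hence

$$\Big(1-\frac1{2R}\Big)\eta'\le\eta(G)+22RH^2A^2(\zeta^2+\xi).$$

The claim follows from $(1-\frac1{2R})^{-1}\le1+\frac1R\le2$. ∎

### C.3 Step 3: Pooling gives a good ranking

**Proposition C.5.** Let $(t_1,\Pi_1),\dots,(t_m,\Pi_m)$ and $(t,\Pi)$ be independent, identically distributed pairs of a task and a design. Let $\mathcal D_l$ consist of $n$ fresh sweeps of $\Pi_l$ in task $t_l$. The ranking built from $\mathcal D_1,\dots,\mathcal D_m$ satisfies

$$\mathbb E\min_i\Big\{\log i+\frac n2\Delta_\Pi(M_i,P^t)\Big\}\le2\gamma+2,\qquad\gamma=H\Big(\frac{L_\Phi}m+L_\Psi\Big).$$

*Proof.* Define

$$Y_l=\frac{\sum_\phi Q_{l-1}(\phi)W_l(\phi)}{\prod_{(h,s,a,s')\in\mathcal D_l}\sqrt{P_h^{t_l}(s'|s,a)}}.$$

The product of the numerators telescopes to $|\Phi|^{-H}\sum_\phi\prod_lW_l(\phi)$. Keeping only the true embeddings shows that $\prod_lY_l\ge|\Phi|^{-H}|\Psi|^{-Hm}$. Thus $-\frac1m\sum_l\log Y_l\le\gamma$.

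For a distribution $Q$ on $\Phi^H$, put

$$F(Q;t,\Pi)=\mathbb E_{M\sim Q\times\mathrm{Unif}(\Psi^H)}\,e^{-n\Delta_\Pi(M,P^t)/2}.$$

By (2), $\mathbb E[Y_l\mid Q_{l-1},t_l,\Pi_l]\le F(Q_{l-1};t_l,\Pi_l)$. Both $(t_l,\Pi_l)$ and $(t,\Pi)$ are independent of $Q_{l-1}$. Jensen's inequality therefore gives

$$\mathbb E[-\log F(Q_{l-1};t,\Pi)]\le\mathbb E[-\log Y_l].$$

Average over $l$. Since $F$ is linear in $Q$ and $-\log$ is convex, $\Gamma=-\log F(\bar Q;t,\Pi)$ satisfies $\mathbb E\Gamma\le\gamma$.

Condition on $\bar Q,t,\Pi$. The models with $\frac n2\Delta_\Pi(M,P^t)\le\Gamma+1$ have sampling probability at least $e^{-\Gamma}-e^{-\Gamma-1}\ge e^{-\Gamma-1}$. The first of them to appear has expected rank at most $e^{\Gamma+1}$, and hence expected log-rank at most $\Gamma+1$. The conditional expectation of the minimum is at most $2\Gamma+2$. ∎

### C.4 Complexity characterization

We may assume $R\le\log_2T$. Otherwise we use $\lfloor\log_2T\rfloor$ rounds, for which $T^{1/R}\le4$. For sufficiently small $c_0$, the choice of $\xi$ ensures

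$$222RH^4A^2\xi\le\frac\epsilon{12R},\qquad2H^2\xi\le\frac{\epsilon^2}8.\tag{8}$$

**Escape probabilities.** Let $\bar\eta_j$ be the expectation of $\eta(G^\Pi)$ when $\Pi$ is produced by the round-$j$ call to COVER on a uniformly random task. Put $\bar\eta_0=0$.

Fix $1\le j<R$ and draw a new task $t$. For the analysis only, let $\Pi$ be the result of an independent round-$j$ call to COVER on $t$. Given the ranking used in round $j$, the pair $(t,\Pi)$ is an independent copy of the pairs generated in that round. So Proposition C.5 applies with $m=m_j$ and $n=n_j$.

Now run the round-$(j+1)$ call on $t$, and apply Proposition C.4 with $G=G^\Pi$. This is allowed because that proposition holds for all regions simultaneously, so the agent need not know $\Pi$. By (3), $n_j\ge n_{j+1}$ and $4HC\ge64$,

$$\zeta^2\le2\theta^2+32\omega_i^2\le\frac{4HCK}{n_{j+1}}\Big(\log i+\frac{n_j}2\Delta_\Pi(M_i,P^t)+\iota\Big)+4H^2\xi.$$

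Minimize over $i$, take expectations, and add $2\xi$ for the failure of $\mathcal E$. This gives

$$\bar\eta_{j+1}\le\Big(1+\frac1R\Big)\bar\eta_j+\frac{176RH^3A^2CK(2\gamma_j+2+\iota)}{n_{j+1}}+222RH^4A^2\xi.$$

The same inequality holds for $j=0$. In that case take $G_h=\mathcal S$ and $M_i=P^t$, for which $\eta(G)=\theta=0$ and $\log i\le\gamma_0$.

By the choice of $n_{j+1}$ and (8), the last two terms sum to at most $\epsilon/(6R)$. Since $(1+1/R)^R\le3$, we obtain $\bar\eta_R\le\epsilon/2$.

**Final estimation.** Condition on the designs $\Pi_t$ of round $R$. There are at most $e^{T\gamma_R}$ joint models $(M^t)_t$. For each, (2) shows that its square-root likelihood ratio against the truth, multiplied by $\exp(\frac{n_*}2\sum_t\Delta_{\Pi_t}(M^t,P^t))$, has expectation at most one.

The ratio is at least one at the maximum likelihood estimate. Summing over joint models and applying Jensen's inequality gives

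$$\mathbb E\,\frac1T\sum_t\Delta_{\Pi_t}(\widehat P^t,P^t)\le\frac{2\gamma_R}{n_*}.$$

By Lemma C.2, (3), (8) and Cauchy–Schwarz,

$$\mathbb E\,\frac1T\sum_t\mathrm{err}(\widehat P^t,P^t)\le\bar\eta_R+\sqrt{\frac{2HCK\gamma_R}{n_*}+2H^2\xi}\le\epsilon.$$

**Confidence.** Run $O(\log(2/\delta))$ independent copies within the same rounds, each with target $\epsilon/30$. By Markov's inequality, each is $\epsilon/3$-accurate with probability at least $0.9$. With probability at least $1-\delta$, more than half of them are.

Output a copy that lies within $2\epsilon/3$ of more than half of the copies, measured by the average of $\mathrm{err}$. On the above event such a copy exists, and the triangle inequality shows that it is $\epsilon$-accurate.

**Number of episodes.** One copy uses at most $JH(2\sum_jm_jn_j+Tn_*)$ episodes. We have $m_j\le T$ and $m_j/m_{j-1}\le2T^{1/R}$, so

$$m_j(2\gamma_{j-1}+2+\iota)=\widetilde O\big(H(T^{1/R}L_\Phi+T(L_\Psi+d))\big).$$

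Substituting $J=\widetilde O(dH)$, $A^2=\widetilde O(dH^3)$, $C=\widetilde O(d^{3/2}H^{5/2})$ and $R\le\log_2T$ gives the stated bound. ∎

## D Auxiliary Lemmas

The following three facts are standard.

**Lemma D.1.** For kernels $M,P$, a subprobability weight $w$ on pairs $(s,a)$, and $f:\mathcal S\to[0,1]$,

$$\left|\sqrt{\sum_{s,a}w\,Mf}-\sqrt{\sum_{s,a}w\,Pf}\right|\le\sqrt{\sum_{s,a}w\,\mathrm{hel}^2(M,P)}.$$

*Proof.* Apply the triangle inequality in $\ell_2$ to the vectors with entries $\sqrt{w(s,a)M(s'|s,a)f(s')}$ and $\sqrt{w(s,a)P(s'|s,a)f(s')}$, and use $f\le1$. ∎

**Lemma D.2.** If $\hat x$ is the average of $n$ independent, identically distributed variables in $[0,K]$ with mean $x$, then $\Pr(|\sqrt{\hat x}-\sqrt x|>\omega)\le2e^{-n\omega^2/K}$.

*Proof.* Rescale to $[0,1]$. By Theorem 1 of Hoeffding (1963), the probability that the average deviates from its mean $p$ beyond a level $a$ is at most $e^{-n\,\mathrm{kl}(a\|p)}$, on either side. Here $\mathrm{kl}$ is the Bernoulli Kullback–Leibler divergence. It dominates the squared Hellinger distance, which is at least $(\sqrt a-\sqrt p)^2$. ∎

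**Lemma D.3** (Barycentric spanner). A bounded set in $\mathbb R^d$ contains at most $d$ vectors such that every member of the set is a linear combination of them with coefficients in $[-2,2]$.

*Proof.* Within the span of the set, choose a basis from the set whose absolute determinant is at least half the supremum, and apply Cramer's rule. ∎
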